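\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mainresult}[theorem]{Main result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Ker}{\operatorname{Kersize}}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\Loss}{\mathcal L}

\title{Average Kernel Sizes by Rows and Diagonals\\-\\
A Short Proof of the Sharp Accuracy Bounds for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
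When several signals produce the same measurement, no reconstruction method can recover all of them. Gottschling, Iagaru, Gawlikowski and Sgouralis [arXiv:2510.10229] quantified this on finite datasets. They showed that the smallest possible reconstruction error lies between half the average kernel size and the average kernel size, and that a variational formula gives an optimal inverse map. We give a short proof of their theorem for every exponent $p\in[1,\infty)$, for pseudo-metrics, for set-valued inverse maps and for unequal sample sizes. The proof adds up one matrix of distances in two ways. Its rows give the upper bound and its cyclic diagonals give the lower bound. Neither bound uses compactness or an optimal map. The argument also yields the best upper constant for each sample size, and a lower bound that is computable in linear time for any forward model.
\end{abstract}

\paragraph*{Keywords}
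Inverse problems, accuracy bounds, average kernel size, double counting, Fr\'echet means

\section{Introduction}

In microscopy, medical imaging and remote sensing, a measurement rarely determines the signal that produced it. A reconstruction method sees only the measurement, so it returns the same answer for all signals that are consistent with it. Part of its error is therefore fixed before the method is chosen. Estimating this part is a classical subject of optimal recovery and information-based complexity \cite{MR,TWW,Pla}, and it has been taken up again in connection with learned reconstruction methods \cite{GCAH,GIGS}.

\subsection{Why do pairwise distances control the accuracy limit?}

The main theorem of Gottschling, Iagaru, Gawlikowski and Sgouralis \cite[Theorem 3.3]{GIGS} determines the unavoidable error on a finite dataset up to a factor of two. It uses only the distances between sampled signals that share a measurement. In this paper we explain the factor of two by a symmetry. Rotating a list of signals does not change its $\ell^p$-distance from a proposed reconstruction, so the list and its rotation are at most twice that distance apart. The average kernel size is a mean of the distances between such lists and their rotations.

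\section{Overview of the paper}

We describe the problem, the points that a proof has to deal with, and the idea of our argument.

\subsection{Problem outline}

As in \cite{GCAH,GIGS}, a forward problem $(F,\M_1,\E)$ consists of a set of signals $\M_1\subset\X$, a set of noise vectors $\E$, and a forward model $F$ from $\M_1\times\E$ onto a set of measurements $\M_2$. The task is to estimate $x$ from $y=F(x,e)$. The signals compatible with $y$ form the \emph{feasible set}
\[
F_y=\{x\in\M_1: F(x,e)=y\text{ for some }e\in\E\}.
\]
We are given finitely many measurements and a finite list of signals from each of their feasible sets. The \emph{accuracy limit} is the infimum, over all inverse maps, of the reconstruction error on these data.

\subsection{Challenges for a short proof}

\textit{(i) The finite-sample constant.} For a list of $N$ signals, the average kernel size is a mean over the $N(N-1)$ ordered pairs of different indices. The known inequalities for probability measures \cite{GCAH,Sch}, applied to the empirical measure, average over all $N^2$ pairs. They give a lower bound that is too small by the factor $(1-1/N)^{1/p}$.

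\medskip
\noindent\textit{(ii) The optimal map.} The proof in \cite{GIGS} reaches the upper bound only after constructing an optimal map. That bound then depends on a continuity estimate, a localization of the minimizers and the Heine--Borel property.

\medskip
\noindent\textit{(iii) Set-valued maps.} The error of a set-valued map is measured in the Hausdorff distance, and a set of optimal points need not be an optimal set.

\subsection{Contributions}

We first prove an inequality about a finite list of points, in which no inverse map occurs. Hausdorff distances enter once, afterwards, when we pick a point from each value of the inverse map.

\begin{mainresult}[Accuracy bounds by rows and diagonals - Theorem \ref{thm:main}]
Let $x_1,\dots,x_N$ share a measurement, and let $m=\inf_z\sum_n d(x_n,z)^p$. In the matrix $\big(d(x_n,x_{n'})^p\big)_{n,n'}$, each of the $N$ rows has sum at least $m$. The main diagonal vanishes, and each of the other $N-1$ cyclic diagonals has sum at most $2^pm$. As a result, the accuracy limit lies between half the average kernel size and the average kernel size.
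\end{mainresult}

The $s$-th cyclic diagonal consists of the positions $(n,n+s)$, with indices read modulo $N$. For $N=4$, labelling each position by its diagonal gives
\[
\begin{pmatrix}0&1&2&3\\3&0&1&2\\2&3&0&1\\1&2&3&0\end{pmatrix}.
\]
The divisor $N-1$ in the definition of the average kernel size is the number of diagonals with $s\neq0$. This is why the argument gives the finite-sample constant directly.

\subsection{Outline}

Section \ref{sec:main} contains the definitions and statements. Section \ref{sec:examples} shows that the constants are sharp and that two conventions in the statement are necessary. Section \ref{sec:previous} compares the argument with earlier ones, and Section \ref{sec:discussion} concludes. The proofs are in Section \ref{sec:proofs}, which can be read directly after Section \ref{sec:main}.

\section{Main results}\label{sec:main}

\subsection{Problem formulation}

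Let $(\X,d)$ be a pseudo-metric space and let $p\in[1,\infty)$. Identifying points at distance zero gives a metric space $\X/{\sim}$. We say that $\X$ has the \emph{Heine--Borel property} if the closed bounded subsets of $\X/{\sim}$ are compact. This property is assumed throughout \cite{GIGS}. We assume it only where stated.

Fix measurements $y_1,\dots,y_K\in\M_2$ and, for each $k$, a list
\[
x_{k,1},\dots,x_{k,N(k)}\in F_{y_k},\qquad N(k)\ge2.
\]
The lists may contain repetitions and may be obtained in any way, in particular by \cite[Algorithm 1]{GIGS}. The dataset $\mathcal D_M$ consists of the $M=\sum_kN(k)$ pairs $(x_{k,n},y_k)$, counted with multiplicity. We put $N_*=\max_kN(k)$.

An \emph{approximate inverse map} $\phi:\M_2\rightrightarrows\X$ assigns a non-empty subset of $\X$ to each measurement. (An empty value at some $y_k$ would only make the Hausdorff error infinite.) We identify points with singletons. The \emph{reconstruction error} $\Loss(\phi)=\Loss(\mathcal D_M,\phi,p)$ is given by
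\begin{equation}\label{eq:loss}
\Loss(\phi)^p=\frac1M\sum_{k=1}^K\sum_{n=1}^{N(k)}d^H\big(x_{k,n},\phi(y_k)\big)^p,
\qquad d^H(x,A)=\sup_{z\in A}d(x,z).
\end{equation}

\begin{definition}[{Average kernel size \cite[Definition 3.2]{GIGS}}]
The number $\Ker=\Ker(F,\M_1,\E,p)_K\ge0$ is given by
\begin{equation}\label{eq:kersize}
\Ker^p=\frac1M\sum_{k=1}^K\frac{2}{N(k)-1}\sum_{1\le n<n'\le N(k)}d(x_{k,n},x_{k,n'})^p.
\end{equation}
\end{definition}

\subsection{Sharp accuracy bounds}

The cost of answering $z\in\X$ on the $k$-th list is
\[
f_k(z)=\sum_{n=1}^{N(k)}d(x_{k,n},z)^p.
\]

\begin{theorem}[{Accuracy bounds, cf.\ \cite[Theorem 3.3]{GIGS}}]\label{thm:main}
In the setting above, the following hold.
\begin{itemize}
\item[(i)] Every approximate inverse map $\phi:\M_2\rightrightarrows\X$ satisfies
\[
\tfrac12\Ker\le\Loss(\phi).
\]
\item[(ii)] If $y_1,\dots,y_K$ are distinct, then
\[
\tfrac12\Ker\le\inf_{\phi:\M_2\rightrightarrows\X}\Loss(\phi)
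\le\Big(1-\frac1{N_*}\Big)^{1/p}\Ker\le\Ker.
\]
\item[(iii)] If in addition $\X$ has the Heine--Borel property, then each $f_k$ has a minimizer, and the infimum in (ii) is attained by every map $\theta:\M_2\to\X$ with
\[
\theta(y_k)\in\argmin_{z\in\X}f_k(z),\qquad k=1,\dots,K.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:conventions}
Theorem \ref{thm:main} contains \cite[Theorem 3.3]{GIGS}, with two conventions made explicit. First, the formula for $\theta(y_k)$ presupposes that the $y_k$ are distinct, and the proof in \cite{GIGS} treats them as distinct. Lists with the same measurement can always be merged before $\Ker$ is computed, which changes neither $\mathcal D_M$ nor $\Loss$. Second, the equation $\theta(y_k)=\argmin f_k$ in \cite{GIGS} is read as the choice of one minimizer. Section \ref{sec:conventions} shows that the theorem is false if either convention is dropped.
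\end{remark}

\subsection{Fast lower bound}

One diagonal from each list already gives a lower bound, at the cost of $M$ distance evaluations.

\begin{corollary}[Fast lower bound for any forward model]\label{cor:fast}
For each $k$, let $\sigma_k$ be a permutation of $\{1,\dots,N(k)\}$. Then every approximate inverse map $\phi$ satisfies
\[
\frac12\Bigg(\frac1M\sum_{k=1}^K\sum_{n=1}^{N(k)}d\big(x_{k,n},x_{k,\sigma_k(n)}\big)^p\Bigg)^{1/p}\le\Loss(\phi).
\]
\end{corollary}

For example, suppose that $d$ comes from a seminorm, that the $k$-th list is a pair $x_k,\,x_k-2v_k$, and that $\sigma_k$ exchanges its two entries. The left side is then $\big(\frac1K\sum_k\|v_k\|^p\big)^{1/p}$. This is the bound for linear models and reflected data in \cite[Theorem 3.5(i)]{GIGS}.

\section{Computing the accuracy bounds in examples}\label{sec:examples}

In these examples $\E=\{0\}$ and $F\equiv0$, so that all signals share one measurement. Every space used has the Heine--Borel property. The proof of Theorem \ref{thm:main} does not depend on this section.

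\subsection{Sharpness of both bounds}

Fix $p\ge1$ and $N\ge2$. Let $\M_1$ be the standard basis of $\mathbb R^N$ with the $\ell^1$-distance, and take one list containing each basis vector once. Any two entries are at distance $2$, so $\Ker=2$.

If $\X=\mathbb R^N$, the map $\phi\equiv0$ has error $1$. Thus equality holds in (i).

If $\X=\M_1$, each point of $\X$ is at distance $2$ from exactly $N-1$ entries. The accuracy limit is then $2(1-1/N)^{1/p}$, and equality holds in the middle inequality of (ii). Letting $N\to\infty$ shows that the upper bound $\Ker$ cannot be replaced by $c\,\Ker$ with a constant $c<1$ independent of the sample size.

\subsection{Necessity of the two conventions}\label{sec:conventions}

Let $\X=\mathbb R$, $p=1$ and $\M_1=\{0,1,3,4\}$, and sample each signal once. The function $|z|+|z-1|+|z-3|+|z-4|$ has minimum $6$, attained exactly on $[1,3]$. The accuracy limit is therefore $3/2$.

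Suppose that the data are entered as two lists $(0,1)$ and $(3,4)$ with $y_1=y_2$. Then $\Ker=1<3/2$. So the upper bound needs distinct measurements.

Suppose instead that they are entered as one list. The six pairwise distances add up to $14$, so $\Ker=7/3$. The map that returns the whole set of minimizers $[1,3]$ has error $(3+2+2+3)/4=5/2$. It is not optimal, and its error even exceeds $\Ker$. The proof in \cite{GIGS} defines $\theta$ by the whole set of minimizers, and it needs a selection at that point.

\section{Relation to previous work}\label{sec:previous}

The finite-sample theorem is due to Gottschling, Iagaru, Gawlikowski and Sgouralis \cite{GIGS}. Gottschling, Gawlikowski and Caprio \cite{GGC} give an analogue for regression and classification, where distinct inputs are required explicitly for the upper bound. Table \ref{tab:compare} compares our proof with that of \cite{GIGS}. The latter also constructs two maps to re-index the dataset. Avoiding them is a matter of notation, so we do not count it in the comparison.

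\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.14\linewidth}p{0.47\linewidth}p{0.30\linewidth}@{}}
\toprule
 & Proof in \cite{GIGS} & Proof in Section \ref{sec:proofs}\\
\midrule
Lower bound & The triangle inequality and $(a+b)^p\le2^{p-1}(a^p+b^p)$ for each pair. The resulting double sum of Hausdorff distances is symmetrized, completed and corrected by its diagonal terms. & One triangle inequality in $\ell^p$, applied to a list and its rotation.\\[4pt]
Upper bound & An optimal map is constructed by compactness and then compared with the samples. & The row sums of the same matrix, with no minimizer.\\[4pt]
Attainment & A Lipschitz estimate from Minkowski's inequality, localization in a ball by the reverse triangle inequality, and compactness. & Compactness of one sublevel set.\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:compare}
\end{table}

The worst-case counterpart of the theorem is the classical comparison of the radius and the diameter of information \cite{MR,TWW,Pla}. For measures on metric spaces, average-case bounds were obtained by Gottschling, Campodonico, Antun and Hansen \cite{GCAH}, using disintegration and measurable selection. The closest inequality for a single distribution that we know is the comparison of the Fr\'echet variance with the mean pairwise distance, stated for general exponents by Sch\"otz \cite[Lemma 2.3]{Sch}. For an empirical measure, and in the notation of \eqref{eq:key}, it reads $Nm\le S\le2^pNm$. It thus contains our row estimate, including the factor gained in Theorem \ref{thm:main}(ii). Its right side has $N$ where Theorem \ref{thm:main}(i) needs $N-1$.

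The ingredients of our argument are known. Testing the sample points as centers is used in \cite{GIGS}, and much earlier in Gusfield's center star method \cite{Gus}. The diagonal estimate is an $\ell^p$ form of the fact that a matching of a point set is no longer than any star spanning it; see Fekete and Meijer \cite{FM}. Writing a mean over all pairs as an average of sums of linear length goes back at least to Hoeffding \cite[Section 5]{Hoe}, and grouping pairs by their cyclic difference is a standard combinatorial device. The existence of minimizers is the usual coercivity argument. Our contribution is to combine these into a direct proof of the finite-sample theorem. None of the cited results is used as a step.

\section{Discussion and conclusion}\label{sec:discussion}

The two accuracy bounds are two ways of adding up the same matrix. They hold in every pseudo-metric space, including infinite-dimensional normed spaces, because compactness is needed only for the infimum to be attained. As in \cite[Theorem 3.3]{GIGS}, they concern the error on the given dataset. Statements about unseen data require sampling assumptions such as those of \cite[Section 5]{GIGS}, which we do not revisit.

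\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $m_k=\inf_{z\in\X}f_k(z)$, and let $S_k$ be the sum of all entries of the matrix $\big(d(x_{k,n},x_{k,n'})^p\big)_{n,n'}$. Then \eqref{eq:kersize} reads $M\Ker^p=\sum_kS_k/(N(k)-1)$.

Fix $k$, omit it from the notation, and read indices modulo $N$. Row $n$ has sum $f(x_n)\ge m$. For any shift $s$ and any $z\in\X$, the triangle inequalities for $d$ and for the $\ell^p$-norm give
\begin{equation}\label{eq:diag}
\Big(\sum_nd(x_n,x_{n+s})^p\Big)^{1/p}
\le\Big(\sum_nd(x_n,z)^p\Big)^{1/p}+\Big(\sum_nd(x_{n+s},z)^p\Big)^{1/p}
=2f(z)^{1/p}.
\end{equation}
So each of the diagonals $s=1,\dots,N-1$ has sum at most $2^pm$, while the diagonal $s=0$ vanishes. Adding up the matrix by rows and by diagonals, we get
\begin{equation}\label{eq:key}
Nm\le S\le2^p(N-1)\,m.
\end{equation}

(i) Given $\phi$, pick $z_k\in\phi(y_k)$ for each $k$. By \eqref{eq:loss} and the right half of \eqref{eq:key},
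\begin{equation}\label{eq:lower}
M\Loss(\phi)^p\ge\sum_kf_k(z_k)\ge\sum_km_k\ge2^{-p}M\Ker^p.
\end{equation}

(ii) A single-valued map $\theta$ has $M\Loss(\theta)^p=\sum_kf_k(\theta(y_k))$, and its values at the distinct points $y_k$ can be chosen independently. Together with \eqref{eq:lower} and the left half of \eqref{eq:key}, this gives
\[
M\inf_\phi\Loss(\phi)^p=\sum_km_k\le\sum_k\frac{S_k}{N(k)}\le\Big(1-\frac1{N_*}\Big)M\Ker^p.
\]

(iii) As a finite sum of powers of distance functions, $f_k$ is well defined and continuous on $\X/{\sim}$. The set $\{f_k\le m_k+1\}$ is non-empty and closed, and it is bounded because $d(x_{k,1},z)^p\le f_k(z)$. It is therefore compact, so $f_k$ attains the value $m_k$ on it. Any $\theta$ that selects minimizers has $M\Loss(\theta)^p=\sum_km_k$, which is the infimum found in (ii).
\end{proof}

\subsection{Proof of Corollary \ref{cor:fast}}

\begin{proof}
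The only property of $n\mapsto n+s$ used in \eqref{eq:diag} is that it is a permutation. Hence $\sum_nd(x_{k,n},x_{k,\sigma_k(n)})^p\le2^pm_k$. Sum over $k$ and use $\sum_km_k\le M\Loss(\phi)^p$ from \eqref{eq:lower}.
\end{proof}

\end{document}
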